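\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\dis}{\mathrm{d}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Lex}{\textsc{LexMedian}}
\newcommand{\Samp}{\textsc{SampledLexMedian}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}

\title{Sampling and Strategy-Proofness in Constrained Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

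\begin{document}
\maketitle

\begin{abstract}
Anagnostides, Fotakis and Patsilinakos showed that in $(\R^d,\|\cdot\|_1)$ the median of $\Theta(1/\epsilon^2)$ random agents is a strategy-proof $1+\epsilon$ approximation in expectation, as the number of agents $n$ tends to infinity. We extend their theorem to a facility confined to a closed set $K$, and to finite $n$. First, for every $K$, a sample of about $(1+1/\epsilon)^2$ agents comes within a factor $1+\epsilon$ of the best ratio that full-information mechanisms, strategy-proof in expectation, achieve on large populations. Our main result determines when this best ratio is $1$. If agents may be anywhere in $\R^d$, it is $1$ exactly when $K$ is a bisubmodular polyhedron. If they may be anywhere in $\Z^d$ and $K\subseteq\Z^d$, it is $1$ exactly when $K$ is a jump system. On all these domains one rule, the constrained median of the sample with lexicographic tie-breaking, is universally strategy-proof and a $1+\epsilon$ approximation in expectation. Its sample size is independent of $n$, $d$ and $K$, and has optimal order unless $K$ is a single point. Finally, we give an exact criterion for finite metric spaces.
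\end{abstract}

\section{Introduction}

A designer who places a public facility wants a location of low social cost, wants truthful reports, and would like to consult few people. Anagnostides, Fotakis and Patsilinakos~\cite{AFP} showed that these goals are compatible in $(\R^d,\|\cdot\|_1)$. By their main theorem, the coordinate-wise median of $\Theta(1/\epsilon^2)$ random agents has expected social cost within $1+\epsilon$ of the optimum as $n\to\infty$. The mechanism is strategy-proof because the median is~\cite{Moulin}.

Both conclusions rest on deciding each coordinate separately, which is impossible when the outcome is constrained. The coordinates may be expenditures that share a budget, or they may indicate the edges of a spanning tree. The coordinate-wise median can then be infeasible, even if every agent proposes a feasible point. One can still return the feasible point that is best for the sample, but its accuracy and its incentives need new arguments. We ask for which feasible sets the theorem of~\cite{AFP} survives, with this or any other mechanism.

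\subsection{Our Contributions}

Agents lie in a metric space $A$, and the facility must lie in a set $K\subseteq A$ whose closed bounded subsets are compact. Let $\rho^*$ be the best approximation ratio achievable on large populations by full-information mechanisms that are strategy-proof in expectation. The setting of~\cite{AFP} is $A=K=\R^d$, where $\rho^*=1$.

\paragraph{Sampling.} If $A$ embeds isometrically in $L_1$, then for every $K$ a sample of $\lfloor(1+1/\epsilon)^2\rfloor+1$ agents suffices for the ratio $(1+\epsilon)\rho^*$, with strategy-proofness in expectation (Corollary~\ref{cor:best}). This covers all subsets of $(\R^d,\|\cdot\|_1)$, as well as Euclidean spaces and trees. For the constrained median, $O(\log(1/\delta)/\epsilon^2)$ agents give a $1+\epsilon$ approximation with probability $1-\delta$ (Theorem~\ref{thm:whp}). The corresponding bound stated in~\cite{AFP} is $\Theta(1/(\epsilon\delta)^2)$, on the line.

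\paragraph{Strategy-Proofness.} Our main contribution identifies the domains with $\rho^*=1$. In every metric space, $\rho^*=1$ holds exactly when one explicit deterministic optimal rule, \Lex, is strategy-proof (Theorem~\ref{thm:equiv}). We then determine when this happens.
\begin{itemize}
\item If $A$ is a box in $(\R^d,\|\cdot\|_1)$, possibly all of $\R^d$, the condition is that $K$ is a \emph{bisubmodular polyhedron} (Theorem~\ref{thm:real}). For bounded $K$, this means a polytope whose edges are parallel to vectors $e_i$ or $e_i\pm e_j$. All polymatroids and their base polytopes qualify.
\item If $A$ is a box in $(\Z^d,\|\cdot\|_1)$, the condition is that $K$ is a \emph{jump system} (Theorem~\ref{thm:int}). For $A=\{0,1\}^d$ these are the delta-matroids. Examples of jump systems are the bases of a matroid and the degree sequences of the subgraphs of a graph.
\item If $A$ is a finite metric space, the condition concerns the optimal sets with exactly two points (Theorem~\ref{thm:finite}).
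\end{itemize}
Thus the theorem of~\cite{AFP} holds, for every $n$, on all bisubmodular polyhedra and all jump systems (Corollary~\ref{cor:main}). When the agents range over a box, it fails on every other closed feasible set, whatever the mechanism and the sample size.

\subsection{Overview of Techniques}

\paragraph{Sampling.} We use the standard representation of an $L_1$ distance as an integral over cuts~\cite{DL}. Constraints couple the cuts. However, if the excess cost of a location is discounted by a factor $1-\gamma$, the sampling error can be bounded one cut at a time, uniformly over all locations.

\paragraph{Strategy-Proofness.} We shift an agent's weight gradually from her true location to her false one, and follow the optimum as in the parametric simplex method. Suppose that at each move she is either indifferent or affected as strongly as any agent could be. Then she has nothing to exaggerate, and no move helps her. For the converse, agents at the corners of a box simulate arbitrary linear objectives on it. In $\R^d$, truthfulness forces these objectives to be optimized greedily, which determines the edge directions. A slicing argument then shows that $K$ is convex.

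\subsection{Related Work}

Meir, Sandomirskiy and Tennenholtz~\cite{MST} proved the ratio $1+\Theta(1/\sqrt c)$ for $c$ sampled voters on unconstrained binary issues, with an upper bound valid for every $n$. For restricted facilities, Caragiannis, Micha and Peters~\cite{CMP} use $O(\epsilon^{-2}\log(|K|/\epsilon))$ agents, and Brustle et al.~\cite{BFPV} use $O(\epsilon^{-2}d\log(1/\epsilon))$. The closest sampling results are the stable coresets of Carmel and Krauthgamer~\cite{CK}, of size $\widetilde O(\epsilon^{-2}\log d)$ in $\ell_1$, and of Carmel, Krauthgamer and Petruschka~\cite{CKP}, of size $O(\epsilon^{-2}\log(1/\epsilon))$ in $\ell_2$. Like them, we compare differences of costs. These results on restricted facilities concern accuracy, and do not give strategy-proof mechanisms.

The closest incentive results concern budget division. Cost-minimizing rules are known to be strategy-proof on a simplex, by work of Lindner, Nehring and Puppe~\cite{LNP}, Goel et al.~\cite{GKSA} and Freeman et al.~\cite{FPPV}. The simplex is one bisubmodular polyhedron, and its integer points form one jump system. Feldman, Fiat and Golomb~\cite{FFG} gave lower bounds for finite candidate sets, and Schummer and Vohra~\cite{SV} studied networks. Barber\`a, Mass\'o and Neme~\cite{BMN} treated constraints under the much larger class of multidimensional single-peaked preferences. Jump systems are due to Bouchet and Cunningham~\cite{BC}, and the greedy description of bisubmodular polyhedra goes back to Dunstan and Welsh~\cite{DW}. To our knowledge, neither class has been characterized through strategy-proofness before.

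\section{Preliminaries}

\paragraph{Constrained Facility Location.} A \emph{domain} consists of a metric space $(A,\dis)$ and a nonempty set $K\subseteq A$ whose closed bounded subsets are compact. In $\R^d$ this says that $K$ is closed. Subsets of $\R^d$ carry the $\ell_1$ metric unless stated otherwise. We write $\dis_a=\dis(a,\cdot)$. An instance $(x_1,\dots,x_n)\in A^n$ has social cost $\SC=\sum_i\dis_{x_i}$. A mechanism maps instances to random points $z\in K$. It has \emph{ratio} $\rho$ if $\E[\SC(z)]\le\rho\min_K\SC$ on every instance.

\paragraph{Incentives.} A mechanism is \emph{strategy-proof in expectation} if no agent can lower her expected distance by misreporting. It is \emph{universally strategy-proof} if it is a distribution over deterministic strategy-proof mechanisms. Let $\rho_n$ be the infimum of the ratios of $n$-agent mechanisms that are strategy-proof in expectation, and let
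\[
\rho^*=\liminf_{n\to\infty}\rho_n .
\]
Choosing the feasible point nearest to a random agent shows that $\rho_n\le3$. The following standard fact (see~\cite{LSWZ}) is proved by changing one report at a time.

\begin{fact}\label{fact:group}
Under strategy-proofness in expectation, agents who share a location cannot lower their expected distance by misreporting jointly.
\end{fact}

\paragraph{The Constrained Median.} Among the minimizers of $\SC$ on $K$, the rule \Lex{} selects one for which $(\dis(x_1,z),\dots,\dis(x_n,z))$ is lexicographically smallest. Remaining ties are broken by any deterministic rule.

\paragraph{Feasible Sets.} A \emph{box} in $\R^d$ or $\Z^d$ is a product of nonempty closed intervals, which may be unbounded or single points. Let $\mathcal R$ consist of the vectors $\pm e_i$ and $\pm e_i\pm e_j$ with $i\ne j$.

\begin{definition}
A nonempty polyhedron is \emph{bisubmodular} if its cone of feasible directions at every point is generated by a subset of $\mathcal R$.
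\end{definition}

We use only this geometric description; see~\cite{AF,BC} for the one by inequalities. A polytope is bisubmodular exactly when its edges are parallel to vectors of $\mathcal R$. Indeed, the cone at a vertex is generated by edges, and the cone at a relative interior point of a face is the cone at one of its vertices plus the span of its edges.

\begin{definition}[\cite{BC}]
For $p,q\in\Z^d$, a \emph{step} from $p$ toward $q$ is a vector $s=\pm e_i$ with $\|p+s-q\|_1<\|p-q\|_1$. A nonempty set $K\subseteq\Z^d$ is a \emph{jump system} if, for all $p,q\in K$ and every step $s$ from $p$ toward $q$, either $p+s\in K$, or $p+s+s'\in K$ for some step $s'$ from $p+s$ toward $q$.
\end{definition}

\section{Sampling Approximation under Constraints}\label{sec:sampling}

Any mechanism for $c$ agents can be run on a uniformly random set $S$ of $c$ of the $n$ agents. Since $S$ is independent of the reports, this preserves both forms of strategy-proofness. Our principal example is the following.

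\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input}: Agents $[n]$, feasible set $K$, sample size $c$\;
Draw a uniformly random set $S\subseteq[n]$ of size $\min\{c,n\}$\;
Ask the agents in $S$ for their locations\;
\textbf{return} the output of \Lex{} on these reports\;
\caption{\Samp}
\end{algorithm}

\subsection{Approximation in Expectation}

Suppose that $A$ embeds isometrically in $L_1=L_1[0,1]$, and identify points with functions. Fix an instance and an optimum $z^*\in K$. Let $F=\SC/n$, let $F_S=\frac1c\sum_{i\in S}\dis_{x_i}$, and let $F^*=F(z^*)$.

For $(\omega,t)\in[0,1]\times\R$, put $\chi_x(\omega,t)=1$ if $t$ lies strictly between $z^*(\omega)$ and $x(\omega)$, and $\chi_x(\omega,t)=0$ otherwise. Then $\dis(x,y)=\int|\chi_x-\chi_y|$. Let $p$ and $\hat p$ be the averages of the functions $\chi_{x_i}$ over $[n]$ and over $S$. In particular $F^*=\int p$. We write $u_+=\max\{u,0\}$.

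\begin{lemma}[Discounted Comparison]\label{lem:cut}
Let $0<\gamma<1$ and $Y=2(\hat p-p)+\gamma(2p-1)$. For every $z\in K$,
\[
(1-\gamma)\bigl(F(z)-F^*\bigr)\le F_S(z)-F_S(z^*)+\int Y_+ .
\]
\end{lemma}

\begin{proof}
We have $|\chi_z-\chi_x|-\chi_x=\chi_z(1-2\chi_x)$. Averaging gives
\[
F(z)-F^*=\int\chi_z(1-2p),\qquad F_S(z)-F_S(z^*)=\int\chi_z(1-2\hat p).
\]
Multiply the first identity by $1-\gamma$ and subtract the second. The result is $\int\chi_zY\le\int Y_+$.
\end{proof}

\begin{theorem}[Sampling Any Mechanism]\label{thm:exp}
Let $A$ embed isometrically in $L_1$, and let $2\le c\le n$. A mechanism with ratio $\rho$ for $c$ agents, run on a random sample of size $c$, has ratio $\rho/(1-1/\sqrt c)$ for $n$ agents.
\end{theorem}

\begin{proof}
Take $\gamma=1/\sqrt c$. At each $(\omega,t)$, the variable $\hat p$ has mean $p$ and variance at most $p(1-p)/c$. Hence
\[
\E[Y]=\gamma(2p-1),\qquad \E[Y^2]\le4\gamma^2p(1-p)+\gamma^2(2p-1)^2=\gamma^2 .
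\]
It follows that $\E[Y_+]=(\E|Y|+\E[Y])/2\le\gamma p$, so $\E\int Y_+\le\gamma F^*$. The output $z$ satisfies $\E[F_S(z)]\le\rho\,\E[F_S(z^*)]=\rho F^*$. Lemma~\ref{lem:cut} now gives $(1-\gamma)(\E[F(z)]-F^*)\le(\rho-1+\gamma)F^*$, which is the claim.
\end{proof}

\begin{corollary}\label{cor:best}
Let $A$ embed isometrically in $L_1$, let $\epsilon>0$, and let $c=\lfloor(1+1/\epsilon)^2\rfloor+1$. For every $n\ge c$, some mechanism that queries only $c$ random agents is strategy-proof in expectation and has ratio $(1+\epsilon)\rho^*$.
\end{corollary}

\begin{proof}
A mechanism for $m\ge c$ agents gives one for $c$ agents, by copying each report $\lfloor m/c\rfloor$ or $\lceil m/c\rceil$ times. By Fact~\ref{fact:group} this preserves strategy-proofness in expectation. It multiplies the ratio by at most $\lceil m/c\rceil/\lfloor m/c\rfloor$. Letting $m\to\infty$ gives $\rho_c\le\rho^*$. Since $1/(1-1/\sqrt c)<1+\epsilon$, it suffices to apply Theorem~\ref{thm:exp} to a mechanism whose ratio is close enough to $\rho_c$.
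\end{proof}

\subsection{Approximation with High Probability}

Hoeffding~\cite[Theorem~1 and Section~6]{Hoeffding} proved, also for sampling without replacement, that for $u>0$ the probability $\pr[\hat p-p\ge u]$ is at most $e^{-2cu^2}$. For $0<p<1/2$ it is also at most $\exp\bigl(-\frac{cu^2}{1-2p}\ln\frac{1-p}{p}\bigr)$. The latter bound implies that, for every $p\in[0,1]$,
\begin{equation}\label{eq:tail}
\pr[\hat p-p\ge u]\le(2p)^{cu^2}.
\end{equation}

\begin{theorem}\label{thm:whp}
Let $A$ embed isometrically in $L_1$, and let $\epsilon,\delta\in(0,1)$. If $c\ge800\lceil\ln(1/\delta)\rceil/\epsilon^2$, then \Samp{} returns a $1+\epsilon$ approximation with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Assume $c\le n$ and $F^*>0$, as otherwise the output is optimal. Put $r=\lceil\ln(1/\delta)\rceil$, $\gamma=\sqrt{8r/c}\le\epsilon/10$ and $D=2(\hat p-p)$. Integrating the first tail bound gives $\E[D_+^{2r}]\le r!\,(2/c)^r\le(\gamma/2)^{2r}$. By~\eqref{eq:tail}, $\pr[D>\gamma]\le(2p)^{2r}$. The Cauchy--Schwarz inequality therefore yields
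\[
\E[(D-\gamma)_+^r]\le(\gamma/2)^r(2p)^r=(\gamma p)^r .
\]
Since $Y_+\le(D-\gamma)_++2\gamma p$, we get $\E[Y_+^r]^{1/r}\le3\gamma p$. The output $z$ has $F_S(z)\le F_S(z^*)$. By Lemma~\ref{lem:cut} and Minkowski's integral inequality,
\[
\E[(F(z)-F^*)^r]^{1/r}\le\frac{3\gamma}{1-\gamma}F^*\le\frac{\epsilon}{3}F^* .
\]
Markov's inequality bounds the failure probability by $3^{-r}\le\delta$.
\end{proof}

\subsection{A Lower Bound on the Sample Size}

The usual biased-coin argument applies to every nontrivial domain, regardless of incentives.

\begin{proposition}\label{prop:lower}
Let $|K|\ge2$, $0<\epsilon\le1/8$, $1\le c\le1/(96\epsilon^2)$ and $n\ge c/\epsilon$. No mechanism that queries at most $c$ agents, even adaptively, has ratio $1+\epsilon$.
\end{proposition}

\begin{proof}
Take distinct $a,b\in K$, rescale so that $\dis(a,b)=2$, and put $\gamma=4\epsilon$. Draw a uniform sign $\sigma$. Place each agent independently at $a$ with probability $(1+\sigma\gamma)/2$, and at $b$ otherwise. The expected optimum is at most $(1-\gamma)n$.

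For the output $z$, let $s=(\dis_b(z)-\dis_a(z))/2\in[-1,1]$. An unqueried agent has expected cost at least $1-\gamma\E[\sigma s]$. Now $\E[\sigma s]$ is at most the total variation distance between the two laws of the answers. Each answer contributes relative entropy $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$, so Pinsker's inequality bounds this distance by $\sqrt{3c\gamma^2/2}\le1/2$. The expected social cost is thus at least $(n-c)(1-\gamma/2)\ge(1-3\gamma/4)n>(1+\epsilon)(1-\gamma)n$.
\end{proof}

\section{Strategy-Proofness of the Constrained Median}

We first reduce the condition $\rho^*=1$ to a property of optimal sets. We then examine that property in $\R^d$, in $\Z^d$ and in finite metric spaces.

\subsection{Median on General Domains}

An \emph{objective} is a finite nonnegative combination of the functions $\dis_a$ with $a\in A$. A nonzero objective has a nonempty compact set of minimizers on each nonempty closed $Z\subseteq K$.

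\begin{lemma}[Perturbation]\label{lem:perturb}
Let $G_0\ne0$ and $G$ be objectives, let $Z\subseteq K$ be nonempty and closed, and let $Z_0=\argmin_ZG_0$. Every open set containing $\argmin_{Z_0}G$ contains $\argmin_Z(G_0+\eta G)$ for all small $\eta>0$.
\end{lemma}

\begin{proof}
Take $z_0\in\argmin_{Z_0}G$. A minimizer $z_\eta$ of $G_0+\eta G$ satisfies $G(z_\eta)\le G(z_0)$ and $G_0(z_\eta)\le G_0(z_0)+\eta G(z_0)$. So these minimizers stay bounded as $\eta\to0$, and all their limit points lie in $\argmin_{Z_0}G$.
\end{proof}

\begin{definition}
A nonempty closed set $Z\subseteq K$ is \emph{monotone} if the following holds for every objective $G$, every $w>0$ and all $x,y\in A$. For each $z'\in\argmin_Z(G+w\dis_y)$ there is $z\in\argmin_Z(G+w\dis_x)$ with $\dis(x,z)\le\dis(x,z')$.
\end{definition}

It suffices to check this when $z'$ is the unique minimizer. Indeed, replacing $G$ by $G+\eta\dis_{z'}$ makes it unique, and any limit point of the resulting points $z$ as $\eta\to0$ has the required properties.

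\begin{theorem}[Near-Optimality Implies Optimality]\label{thm:equiv}
For every domain, the following are equivalent:
\begin{enumerate}
\item[(a)] $\rho^*=1$;
\item[(b)] $K$ is monotone;
\item[(c)] \Lex{} is strategy-proof for every number of agents.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

Assume (a). Let $\Phi=G+w\dis_x$ and $\Phi'=G+w\dis_y$, scaled to have total weight $1$. Let $M=\argmin_K\Phi$, and suppose that $\argmin_K\Phi'=\{z'\}$. Take mechanisms, strategy-proof in expectation, whose ratios tend to $1$ along a sequence $n\to\infty$. Rounding the weights gives two $n$-agent instances that differ only in that a group at $x$ moves to $y$. Their social costs are $(1\pm o(1))n\Phi$ and $(1\pm o(1))n\Phi'$, uniformly on $K$. Hence the outputs $X_n$ and $X_n'$ satisfy $\E[\Phi(X_n)]\to\min_K\Phi$ and $\E[\Phi'(X_n')]\to\min_K\Phi'$.

For every $\delta>0$ there is $\kappa>0$ such that $\Phi(u)-\min_K\Phi\ge\kappa\,\dis(u,M)$ whenever $u\in K$ and $\dis(u,M)\ge\delta$. This follows from linear growth far from $M$, and from compactness elsewhere. Thus $\E[\dis(X_n,M)]\to0$, and likewise $\E[\dis(X_n',z')]\to0$. Fact~\ref{fact:group} gives $\E[\dis_x(X_n)]\le\E[\dis_x(X_n')]$. In the limit, $\min_M\dis_x\le\dis_x(z')$, which proves (b).

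Assume (b). Suppose that \Lex{} returns $z$ on $(x_1,\dots,x_n)$, and returns $z'$ when agent $i$ reports $y$ instead of $x=x_i$. Put
\[
g_0=\sum_{j=1}^n\dis_{x_j},\qquad g_j=\dis_{x_j}\quad(1\le j\le n),\qquad g_{n+1}=\dis_{z'} .
\]
Let $Z_{-1}=K$ and $Z_j=\argmin_{Z_{j-1}}g_j$. Define $g_j'$ and $Z_j'$ in the same way, with $x_i$ replaced by $y$. Then $Z'_{n+1}=\{z'\}$, and $\dis_x$ equals $\dis(x,z)$ throughout $Z_{n+1}$.

Fix $\delta>0$. Set $H_{n+1}=g_{n+1}$ and $H_j=g_j+\eta_jH_{j+1}$, and define $H_j'$ with the same numbers $\eta_j>0$. By Lemma~\ref{lem:perturb}, we can choose $\eta_n,\dots,\eta_0$ in this order so that $\argmin_{Z_{j-1}}H_j$ lies in the open $\delta$-neighborhood of $Z_{n+1}$, and likewise for the primed sets. Now $H_0=G+w\dis_x$ and $H_0'=G+w\dis_y$ for a common objective $G$ and a common $w>0$. Monotonicity gives $\dis(x,z)-\delta\le\dis(x,z')+\delta$. Letting $\delta\to0$ proves (c).
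\end{proof}

Call a pair $\{p,q\}\subseteq K$ \emph{balanced} if
\[
\dis(a,p)-\dis(a,q)\in\{0,\ \dis(p,q),\ -\dis(p,q)\}\qquad\text{for all }a\in A .
\]
The next lemma is our tool for proving monotonicity, and the one after it is our tool for refuting it.

\begin{lemma}[Pivoting]\label{lem:pivot}
Let $G$ be an objective, $w>0$ and $x,y\in A$. Put $\Phi_t=G+w((1-t)\dis_x+t\dis_y)$ for $t\in[0,1]$, and let $z'\in\argmin_K\Phi_1$. Consider a graph with finite degrees on a set $V\subseteq K$ that contains $z'$ and has finitely many points in each ball. Suppose that
\begin{enumerate}
\item[(i)] for each $t$, every vertex outside $\argmin_K\Phi_t$ has a neighbor with smaller $\Phi_t$;
\item[(ii)] every edge is a balanced pair.
\end{enumerate}
Then some $z\in\argmin_K\Phi_0$ has $\dis(x,z)\le\dis(x,z')$.
\end{lemma}

\begin{proof}
Consider the pairs $(t,p)$ with $p\in V\cap\argmin_K\Phi_t$ and $\dis_x(p)\le\dis_x(z')$. One such pair is $(1,z')$. Only finitely many $p$ occur, each for a closed set of $t$. Choose a pair with $t$ smallest and, subject to that, with $\psi(p)$ largest, where $\psi=\dis_y-\dis_x$. We show that $t=0$.

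Suppose that $t>0$. Then $p$ does not minimize $\Phi_s$ for any $s<t$. By (i), a single neighbor $q$ has $\Phi_s(q)<\Phi_s(p)$ for values $s<t$ arbitrarily close to $t$. Thus $q$ also minimizes $\Phi_t$. Since $\Phi_s=\Phi_t-w(t-s)\psi$, we get $\psi(q)>\psi(p)$. Therefore
\[
\dis_x(q)-\dis_x(p)<\dis_y(q)-\dis_y(p)\le\dis(p,q).
\]
By (ii), $\dis_x(q)\le\dis_x(p)$. The pair $(t,q)$ now contradicts our choice.
\end{proof}

\begin{lemma}[Restriction]\label{lem:restrict}
If $Z$ is monotone and $G_0$ is an objective, then $\argmin_ZG_0$ is monotone. A monotone set with two points is balanced.
\end{lemma}

\begin{proof}
Assume $G_0\ne0$, let $Z_0=\argmin_ZG_0$, and let $z'$ uniquely minimize $G+w\dis_y$ on $Z_0$. Let $z'_\eta$ minimize $G_0+\eta G+\eta w\dis_y$ on $Z$. Monotonicity gives a minimizer $z_\eta$ of $G_0+\eta G+\eta w\dis_x$ with $\dis_x(z_\eta)\le\dis_x(z'_\eta)$. By Lemma~\ref{lem:perturb}, as $\eta\to0$ we have $z'_\eta\to z'$, while $z_\eta$ has a limit point in $\argmin_{Z_0}(G+w\dis_x)$. This proves the first claim.

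Suppose that $\{p,q\}$ is unbalanced. After swapping $p$ and $q$ if needed, there are $a\in A$ and $\beta<1$ with $0<\dis(a,q)-\dis(a,p)<\beta\,\dis(p,q)$. On $\{p,q\}$, the only minimizer of $\beta\dis_q+\dis_a$ is $q$, and the only minimizer of $\beta\dis_q+\dis_p$ is $p$. Monotonicity fails for $x=a$ and $y=p$.
\end{proof}

\subsection{Median with Continuous Constraints}

We begin with two observations that hold in both $\R^d$ and $\Z^d$. Let $A$ be a box, let $K$ be monotone, and let $B\subseteq A$ be a bounded box that meets $K$. The set $K\cap B$ consists of the minimizers on $K$ of the total distance to two opposite corners of $B$. It is therefore monotone.

Next, each $\sigma\in\{\pm1\}^d$ determines a corner $a_\sigma$ of $B$ with
\begin{equation}\label{eq:corner}
\dis(a_\sigma,z)=\text{const}-\langle\sigma,z\rangle\qquad(z\in B).
\end{equation}
Every vector is a nonnegative combination of sign vectors. So every linear function agrees on $B$ with an objective, up to a constant. Lemma~\ref{lem:restrict} has the following consequence.

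\begin{lemma}[Consecutive Points]\label{lem:consec}
In this setting, let $p,q$ be consecutive points of $K$ on an exposed edge of $\conv(K\cap B)$. Then $\{p,q\}$ is balanced.
\end{lemma}

\begin{proof}
On $K\cap B$, first minimize a linear function exposing the edge, and then minimize $\dis_p+\dis_q$. What remains is $\{p,q\}$, which is therefore monotone.
\end{proof}

\begin{lemma}[Truthfulness Forces Greediness]\label{lem:greedy}
In this setting, $\conv(K\cap B)$ is a polytope whose edges are parallel to vectors of $\mathcal R$.
\end{lemma}

\begin{proof}
For compact $Z$ write $h_Z(\theta)=\max_{z\in Z}\langle\theta,z\rangle$. Let $Z\subseteq K\cap B$ be monotone, and suppose that the coordinates in a set $I$ are constant on $Z$. Take $i\notin I$ and $s\in\{\pm1\}$. Let $Z'$ be the set of maximizers of $sz_i$ on $Z$, which is again monotone. We claim that
\begin{equation}\label{eq:greedy}
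h_Z(\theta)=h_{Z'}(\theta)\quad\text{if } s\theta_i>0\text{ and }s\theta_i>|\theta_j|\text{ for all }j\notin I\cup\{i\}.
\end{equation}

The convex function $h_Z$ is differentiable almost everywhere, and at such points the maximizer is unique. By continuity, it suffices to prove~\eqref{eq:greedy} when $\theta+tse_i$ has a unique maximizer $z^t$ for every integer $t\ge0$.

Fix $t\ge1$ and let $\Delta=z^t-z^0$. Choose $\sigma\in\{\pm1\}^d$ with $\sigma_i=s$ and $\sigma_j\Delta_j=-|\Delta_j|$ for $j\ne i$. Put $\tau=\sigma-2se_i$ and $w=t/2$. Let $G$ be an objective that equals $-\langle\theta-w\tau,\cdot\rangle$ on $B$, up to a constant. By~\eqref{eq:corner}, the unique minimizers on $Z$ of $G+w\dis_{a_\sigma}$ and $G+w\dis_{a_\tau}$ are $z^t$ and $z^0$, respectively. Monotonicity gives $\langle\sigma,\Delta\rangle\ge0$, that is,
\[
s\Delta_i\ge\sum_{j\ne i}|\Delta_j| .
\]
Recall that $\Delta_j=0$ for $j\in I$. If $\Delta\ne0$, the assumption on $\theta$ then gives $\langle\theta,\Delta\rangle>0$, contradicting the optimality of $z^0$. Hence $z^0$ maximizes $\theta+tse_i$ for every integer $t\ge0$. So $z^0\in Z'$, proving~\eqref{eq:greedy}.

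Now consider an open chamber of the hyperplanes $\theta_i=0$ and $\theta_i=\pm\theta_j$. Within it, the signs of the $\theta_i$ and the order of the $|\theta_i|$ are fixed. Start from $Z=K\cap B$ and apply~\eqref{eq:greedy} to the coordinates in decreasing order of $|\theta_i|$. We end with a single point that depends only on the chamber. Thus $h_{K\cap B}$ is linear on each chamber, and $\conv(K\cap B)$ is the convex hull of these finitely many points. The normal cone of an edge has dimension $d-1$ and meets no open chamber. It therefore lies in one of the hyperplanes, so the edge is parallel to a vector of $\mathcal R$.
\end{proof}

\begin{theorem}[Continuous Constraints]\label{thm:real}
Let $K\subseteq A\subseteq\R^d$, with $K$ nonempty and closed. If $K$ is a bisubmodular polyhedron, then \Lex{} is strategy-proof. If $A$ is a box and $K$ is not a bisubmodular polyhedron, then $\rho^*>1$.
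\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equiv}, both claims are statements about monotonicity.

\emph{Sufficiency.} Let $T$ be the cone of feasible directions of $K$ at some point, and let $v\in T$. Write $v=\sum_{r\in\mathcal R\cap T}\lambda_rr$ with $\lambda\ge0$ and $\sum\lambda_r\|r\|_1$ smallest. Suppose that two vectors $r,r'$ with positive coefficients have opposite signs in a coordinate. Then $r+r'\in T$ is zero or a positive multiple of a vector of $\mathcal R$, and $\|r+r'\|_1<\|r\|_1+\|r'\|_1$. This would allow a cheaper representation. Hence the representation is \emph{conformal}: each nonzero coordinate of each vector used has the same sign as that coordinate of $v$.

Fix $G,w,x,y,z'$ as in Lemma~\ref{lem:pivot}. The coordinate hyperplanes through $x$, $y$, $z'$ and the points defining $G$ cut $\R^d$ into finitely many closed boxes $Q$. Call the nonempty sets $K\cap Q$ \emph{cells}. They are pointed polyhedra that meet face to face, and each $\Phi_t$ is affine on each of them. Take the graph formed by their vertices and bounded edges. It contains $z'$.

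If a vertex $p$ does not minimize $\Phi_t$, then by convexity some cell containing $p$ has a better point. So $\Phi_t$ decreases along an edge of that cell at $p$. This edge is bounded because $\Phi_t\ge0$. This proves (i).

For (ii), let $v$ be the direction of an edge of $K\cap Q$ at $p$. The box $Q$ imposes only sign conditions on the directions at $p$. Thus every vector in a conformal representation of $v$ is a feasible direction of $K\cap Q$. As $v$ spans an extreme ray, it is a multiple of some $r\in\mathcal R$. The gradient of $\dis_x$ on $Q$ is a sign vector $\sigma$, and $\langle\sigma,r\rangle\in\{0,\pm\|r\|_1\}$. So every edge satisfies the balance condition for the point $a=x$. This is the only case of (ii) used in the proof of Lemma~\ref{lem:pivot}, so its conclusion holds, and $K$ is monotone.

\emph{Necessity.} Let $A$ be a box and let $K$ be monotone. For a bounded box $B\subseteq A$ meeting $K$, let $C_B=\conv(K\cap B)$. By Lemma~\ref{lem:greedy} it is a bisubmodular polytope.

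Every edge of $C_B$ lies in $K$. Otherwise, since $K$ is closed and contains the endpoints, the edge would contain consecutive points $p\ne q$ of $K$. The point $a=(3p+q)/4\in A$ has $\dis(a,q)-\dis(a,p)=\dis(p,q)/2$, contradicting Lemma~\ref{lem:consec}.

Next take $z\in C_B$, and let $B_1=\{u\in B:u_1=z_1\}$. Each vertex of the slice $C_B\cap B_1$ is a vertex of $C_B$ or lies on an edge of $C_B$. It therefore belongs to $K\cap B_1$, and so $z\in C_{B_1}$. Repeating this for the other coordinates shrinks the box to $\{z\}$ and shows that $z\in K$. Thus $K\cap B=C_B$.

It follows that $K$ is convex, and that its cone $T_p$ of feasible directions at each point $p$ is generated by a subset of $\mathcal R$. Being closed and convex, $K$ equals $\bigcap_{p\in K}(p+T_p)$. Only finitely many cones $T_p$ occur, so $K$ is an intersection of halfspaces with finitely many normals. It is therefore a bisubmodular polyhedron.
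\end{proof}

\paragraph{Remark.} With $A=\R^d$, a single constraint $\langle b,z\rangle\le1$ gives $\rho^*=1$ exactly when the nonzero entries of $b$ have equal absolute values. A Euclidean ball in dimension at least $2$ gives $\rho^*>1$, as does every nonconvex closed set.

\subsection{Median with Integer Constraints}

\begin{theorem}[Integer Constraints]\label{thm:int}
Let $\emptyset\ne K\subseteq A\subseteq\Z^d$. If $K$ is a jump system, then \Lex{} is strategy-proof. If $A$ is a box in $\Z^d$ and $K$ is not a jump system, then $\rho^*>1$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Apply Lemma~\ref{lem:pivot} with $V=K$, joining points at distance at most $2$. For integer points, $\dis(a,p)-\dis(a,q)$ has the parity of $\dis(p,q)$, which gives (ii). Condition (i) is the local optimality criterion of Ando, Fujishige and Naitoh~\cite{AFN}. We include a short proof, which allows $K$ to be infinite.

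Suppose that $p$ has no better neighbor but does not minimize $\Phi=\Phi_t$. Let $q\in K$ be a closest point to $p$ with $\Phi(q)<\Phi(p)$. Walk from $p$ to $q$ by steps, and let $\alpha$ and $\beta$ be the smallest and largest increments of $\Phi$. As $\Phi$ is a sum of convex functions of single coordinates, $\alpha$ is attained by the first step in some coordinate, and $\beta$ by the last step in some coordinate.

Apply the jump axiom at $p$ to that first step. It gives a neighbor at which $\Phi$ has changed either by $\alpha$ or by at most $\alpha+\beta$. In both cases $\alpha+\beta\ge0$, and hence $\beta\ge0$. Now apply the axiom at $q$ to the reverse of that last step. It gives a point of $K$ closer to $p$, at which $\Phi$ has changed either by $-\beta\le0$ or by at most $-\beta-\alpha\le0$. This contradicts the choice of $q$.

\emph{Necessity.} Let $A$ be a box and let $K$ be monotone. Take $p,q\in K$ and a step $s$ from $p$ toward $q$. By symmetry assume $p=0$, $q\ge0$ and $s=e_1$, and let $B$ be the box with corners $0$ and $q$. The origin is a vertex of $\conv(K\cap B)$ and does not maximize the first coordinate. So this coordinate increases along some edge at the origin. Let $u$ be the next point of $K$ on that edge.

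By Lemma~\ref{lem:consec}, the pair $\{0,u\}$ is balanced. Since $u_1\ge1$, the point $e_1\in A$ satisfies $\dis(e_1,u)-\dis(e_1,0)=\|u\|_1-2$. Balance forces $\|u\|_1\le2$. Thus $u=e_1$, or $u=e_1+e_j\le q$ for some $j$. This is the jump axiom.
\end{proof}

Together with Section~\ref{sec:sampling}, these results extend the main theorem of~\cite{AFP} as follows.

\begin{corollary}[Constrained Sampling Median]\label{cor:main}
Let $A$ be a box in $\R^d$ (respectively $\Z^d$) with the $\ell_1$ metric, and let $K\subseteq A$ be nonempty and closed.
\begin{enumerate}
\item[(a)] Suppose that $K$ is a bisubmodular polyhedron (respectively a jump system). Then \Samp{} is universally strategy-proof. For every $n$ and all $\epsilon,\delta\in(0,1)$, it is a $1+\epsilon$ approximation in expectation if $c\ge(1+1/\epsilon)^2$, and with probability at least $1-\delta$ if $c\ge800\lceil\ln(1/\delta)\rceil/\epsilon^2$.
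\item[(b)] Otherwise there is $\epsilon_0>0$, depending on the domain, such that for all large $n$ no mechanism that is strategy-proof in expectation has ratio $1+\epsilon_0$, even if it queries every agent.
\end{enumerate}
\end{corollary}

\begin{proof}
The incentive claim and part (b) are Theorems~\ref{thm:real} and~\ref{thm:int}. If $n\le c$ the output is optimal. Otherwise apply Theorem~\ref{thm:exp} with $\rho=1$, and Theorem~\ref{thm:whp}.
\end{proof}

\subsection{Median on Finite Metric Spaces}

For finite spaces we can drop the assumption that $A$ is a box. Call a set of two points a \emph{tie} if it equals $\argmin_KG$ for some objective $G$.

\begin{theorem}[Finite Domains]\label{thm:finite}
Let $A$ be a finite metric space and $\emptyset\ne K\subseteq A$. Then $\rho^*=1$, or equivalently \Lex{} is strategy-proof for all $n$, if and only if every tie is balanced.
\end{theorem}

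\begin{proof}
Necessity follows from Theorem~\ref{thm:equiv} and Lemma~\ref{lem:restrict}. For sufficiency, let $v(z)=(\dis(a,z))_{a\in A}$ and
\[
\Pi=\conv\{v(z):z\in K\}+\R^A_{\ge0}.
\]
Objectives correspond to nonnegative linear functions on $\Pi$. Each $v(z)$ is a vertex, exposed by weight $1$ on $z$ and small positive weights elsewhere. A bounded edge is exposed by a positive linear function and contains no third vertex. Its endpoints therefore form a tie, and so are balanced. A vertex that is not optimal for an objective has an improving edge, which is bounded since objectives are nonnegative. Lemma~\ref{lem:pivot} thus applies to the graph of bounded edges.
\end{proof}

For rational distances, deciding whether a pair is a tie is a linear feasibility problem. The criterion can therefore be checked in polynomial time.

\paragraph{Remark.} Let $A=K$ be the vertex set of a connected graph. If the graph is unweighted and has connected medians in the sense of Bandelt and Chepoi~\cite{BaC}, every tie is an edge and hence is balanced. In a weighted tree, objectives are convex along paths, so ties are again edges, and every edge is balanced. Trees embed in $L_1$, so the conclusions of Corollary~\ref{cor:main}(a) hold on them. This does not conflict with the negative result for stars in~\cite{AFP}, where the network is unknown and the facility is placed at a sampled node.

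\section{Concluding Remarks}

For agents who range over a box in $\ell_1$, we determined all closed feasible sets on which a small sample gives a truthful $1+\epsilon$ approximation for every $\epsilon$. On every other set the obstacle lies in the incentives, and querying more agents does not remove it. The converses in Theorems~\ref{thm:real} and~\ref{thm:int} do use agents outside $K$. For example, when $A=K$, a segment in any direction is isometric to an interval and has $\rho^*=1$. Theorem~\ref{thm:equiv} still applies when $A=K$, but an explicit description of the convex sets with $\rho^*=1$ in that model remains open.

\end{document}
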